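# Sharp connectivity thresholds for likelihood ratio tests in incompletely observed random graph models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yan, Li, Xu, Yang and Zhu proved Wilks-type theorems for the Bradley–Terry model and the β-model when every pair among $n$ nodes is observed. We determine how far complete observation can be relaxed, in terms of the edge connectivity of the graph of observed pairs (of its bipartite double cover, for the β-model). We assume that each pair is observed a bounded number of times and that observed pairs have bounded log-odds. For a specified or homogeneous null with $q$ degrees of freedom, the chi-square approximation to the likelihood ratio statistic is valid on all graphs of connectivity at least $k$ if and only if
$$k\gg\min\{n^{3/4}q^{1/8},\ nq^{-1/2}\}.$$
Among graphs whose maximum degree is at most four times their connectivity, the threshold is $\min\{n^{2/3}q^{1/6},\ nq^{-1/2}\}$. Both thresholds hold for every sequence $q$, with no logarithmic gap, and neither is monotone in $q$. When $k$ is of smaller order than the threshold, the worst-case type I error tends to one, even though the maximum likelihood estimators exist and the parameters lie in an arbitrarily short fixed interval.

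## 1 Introduction

The Bradley–Terry model [Bradley and Terry (1952)] gives each of $n$ items a merit $\beta_i$ and treats comparisons as independent, with
$$\operatorname{logit}\mathbb P(i\text{ beats }j)=\beta_i-\beta_j. \tag{1}$$
Its counterpart for undirected networks is the β-model [Chatterjee, Diaconis and Sly (2011)], in which
$$\operatorname{logit}\mathbb P(i\text{ and }j\text{ are linked})=\beta_i+\beta_j. \tag{2}$$

Yan et al. (2023) studied likelihood ratio tests (LRTs) in both models for two hypotheses about the first $r$ parameters. A *specified* null assigns them given values, and a *homogeneous* null makes them equal. Their chi-square and normal limits require all pairs to be observed, and their paper ends by asking what happens when many comparisons are unavailable.

A lower bound on the number of comparisons per item cannot be enough. If two round robins are joined by a single game, the maximum likelihood estimator (MLE) never exists [Ford (1957)]. We therefore measure a design by its edge connectivity $\kappa$, the smallest number of comparisons between a nonempty proper set of items and its complement. Let $D$ be the maximum degree and $q$ the number of degrees of freedom. For bounded log-odds and a bounded number of observations per pair, we prove the following.

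- The Wilks phenomenon holds whenever $\min\{qDn^2/\kappa^4,\ n/\kappa\}=o(q^{1/2})$. No spectral gap or randomness of the design is needed.
- The two resulting thresholds, for all designs and for designs with $D\le4\kappa$, are sharp for every $q$. At any constant multiple of the threshold, some design makes the test asymptotically anti-conservative. At any smaller order, the worst-case type I error tends to one.
- The same statements hold in the β-model with unobserved pairs, when $\kappa$ is computed in the bipartite double cover.

Some values of the thresholds are as follows.

| Degrees of freedom $q$ | fixed | $n^{2/5}$ | $n^{1/2}$ | of order $n$ |
|---|---|---|---|---|
| Designs with $D\le4\kappa$ | $n^{2/3}$ | $n^{11/15}$ | $n^{3/4}$ | $n^{1/2}$ |
| All designs | $n^{3/4}$ | $n^{4/5}$ | $n^{3/4}$ | $n^{1/2}$ |

Thus, in the worst case, testing one merit difference needs a better connected design than testing all merits. Hypotheses of intermediate dimension need the most.

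Two points require new arguments. First, the bias of the MLE can accumulate along a chain of divisions even when the merits are periodic, and so have no trend. Second, no other design is worse in order of magnitude. To prove this we show that a unit electrical flow has total absolute current $O(n/\kappa)$, and we bound the covering numbers of the resistance metric.

### 1.1 Related work

The closest work is Yan et al. (2023), whose hypotheses and fourth-order expansion we adopt. They allow slowly diverging parameters on complete graphs. We allow arbitrary graphs and keep the log-odds bounded.

For general comparison graphs, Hendrickx, Olshevsky and Saligrama (2019) related estimation error to effective resistance. Chen (2023) bounded the nonlinear part of the MLE by weighted sums of absolute currents, a device we also use. Han, Luo and Xu (2026) perturb around a one-step approximation, as we do. They prove uniform consistency when the Laplacian spectral gap is of larger order than $(\log n)^2$, and asymptotic normality of a merit difference under a further balancing condition. These results concern estimation and individual contrasts. Theorem 1 also covers graphs with bounded spectral gap, such as two equal cliques joined by a perfect matching.

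For a simple null with $p$ parameters and $N$ observations, the condition $p^{3/2}=o(N)$ goes back to Portnoy (1988). Chardon, Pathak and Zhivotovskiy (2026) show that it is sharp in logistic regression with Gaussian design and zero signal. It corresponds to our endpoint $q\asymp n$. The rest of our boundary comes from incidental parameter bias in the sense of Neyman and Scott (1948). The first-order bias formula itself is classical [Cordeiro and McCullagh (1991)]. Our treatment of edges with large resistance uses the excess resistance argument of Coppersmith, Feige and Shearer (1996).

Sections 2 and 3 state the results for the two models. Section 4 discusses their scope, and Section 5 contains all proofs.

## 2 Thresholds for the Bradley–Terry model

Let $G$ be a connected multigraph on $\{1,\ldots,n\}$ with edge connectivity $\kappa$ and maximum degree $D$. Each edge $e$, oriented from $i$ to $j$, is one comparison. Put $x_e=\mathbf 1_i-\mathbf 1_j$, where $\mathbf 1_i$ is the $i$th unit vector. The outcomes $a_e\in\{0,1\}$ are independent with log-odds $\pi_e=x_e^\top\beta$, so the log-likelihood is
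$$\ell(\beta)=\sum_e\{a_ex_e^\top\beta-\log(1+e^{x_e^\top\beta})\}. \tag{3}$$
All objects may depend on $n$. We impose one standing condition.

**Condition A.** Each pair of nodes is joined by at most $K$ edges, and $|\pi_e|\le B_0$ on every edge, where $K$ and $B_0$ are fixed.

As in Yan et al. (2023), we set $\beta_1=0$. The specified null is $\beta_i=\beta_i^0$ for $2\le i\le r$, with $q=r-1$. The homogeneous null is $\beta_2=\cdots=\beta_r$, with $q=r-2$. We always assume $q\ge1$ and write
$$\Lambda=2\Big\{\sup\ell-\sup_{H_0}\ell\Big\}.$$

**Theorem 1.** *Suppose that Condition A and either null hold, and that*
$$\min\Big\{\frac{qDn^2}{\kappa^4},\ \frac n\kappa\Big\}=o(q^{1/2}). \tag{4}$$
*Then the MLE and the restricted MLE exist with probability tending to one, and*
$$\sup_x|\mathbb P(\Lambda\le x)-\mathbb P(\chi_q^2\le x)|\to0.$$

Call $G$ *balanced* if $D\le4\kappa$, and define
$$\kappa_{\rm all}=\min\{n^{3/4}q^{1/8},\,nq^{-1/2}\},\qquad \kappa_{\rm bal}=\min\{n^{2/3}q^{1/6},\,nq^{-1/2}\}.$$
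Substituting $D\le Kn$ or $D\le4\kappa$ into (4) gives the following.

**Corollary 1.** *Under Condition A and either null, the conclusions of Theorem 1 hold if $\kappa/\kappa_{\rm all}\to\infty$. For balanced graphs they hold if $\kappa/\kappa_{\rm bal}\to\infty$.*

**Remark 1.** When all pairs are compared, (4) holds for every sequence $q$. In particular, with bounded merits, the specified null with fixed $r$ has the limit $\chi^2_{r-1}$. Yan et al. (2023, Section 3) reach the opposite conclusion from an informal argument and a simulation. Their argument rests on a term of order $n^{-1/2}$ in the difference between the two estimates of $\beta_i$ for $i>r$. That term does not depend on $i$, so it cancels from all comparisons among those items.

We turn to the lower bounds. Fix a level $\alpha\in(0,1)$, a number $B>0$, and either null, taking $\beta_i^0=0$ in the specified case. Let
$$S_{\rm all}(k)=\sup\ \mathbb P\{\text{both MLEs exist and }\Lambda>\chi^2_{q,1-\alpha}\}.$$
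The supremum is over simple graphs with $\kappa\ge k$ and parameters with $\beta_1=\cdots=\beta_r=0$ and $\max_i|\beta_i|\le B$. Define $S_{\rm bal}(k)$ by restricting it to balanced graphs.

**Theorem 2.** *Let $(S,\kappa^*)$ be either $(S_{\rm all},\kappa_{\rm all})$ or $(S_{\rm bal},\kappa_{\rm bal})$. For every fixed $B>0$, every sequence $q$, and $1\le k\le n-1$:*

*(a) if $k=O(\kappa^*)$, then $\liminf S(k)>\alpha$;*

*(b) if $k=o(\kappa^*)$, then $S(k)\to1$.*

*Together with Corollary 1, this shows that $S(k)\to\alpha$ if and only if $k/\kappa^*\to\infty$.*

The quantity behind both theorems is the size of the bias in the tested directions. Let $\mu(x)=e^x/(1+e^x)$ and put
$$w_e=\mu'(\pi_e),\qquad V=\sum_ew_ex_ex_e^\top,\qquad R_e=x_e^\top V^{-1}x_e,$$
where $V$ is inverted modulo constant vectors. The first-order bias of the MLE is
$$b=-\tfrac12V^{-1}\sum_e\mu''(\pi_e)R_ex_e=V^{-1}\sum_ew_e\big\{\tfrac12\tanh(\pi_e/2)R_e\big\}x_e. \tag{5}$$
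Let $\Theta_0$ be the linear space parallel to the null, and set
$$\lambda=\min_{\theta\in\Theta_0}(b-\theta)^\top V(b-\theta).$$

**Lemma 1.** *Under Condition A, $\lambda\le C\min\{qDn^2/\kappa^4,\ n/\kappa\}$, where $C$ depends only on $K$ and $B_0$.*

The example that attains this bound for $q=o(n)$ is a chain of divisions of size about $m$. Each item plays all items in the adjacent divisions, and in the middle of the chain the merits run through $0,h,2h,0,h,2h,\ldots$. The biases of two small upward steps do not cancel the bias of one large downward step. Each period leaves a bias of order $1/m$, so the two ends of the chain drift apart by order $n/m^2$.

Now place half of the tested items at each end, with degrees of order $D$. The contrast between the two halves has variance at most of order $1/(qD)+n/m^3$. Dividing the squared drift by this quantity gives the order in Lemma 1.

## 3 Thresholds for the β-model

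Now let $G$ record which pairs were examined for a link, and how often, as in Rinaldo, Petrović and Fienberg (2013). The log-likelihood is (3) with $x_e=\mathbf 1_i+\mathbf 1_j$ and $\beta\in\mathbb R^n$. The specified null fixes $\beta_1,\ldots,\beta_r$ and has $q=r$. The homogeneous null is $\beta_1=\cdots=\beta_r$ and has $q=r-1$.

The model is not identifiable on a bipartite graph, and the notion of connectivity must reflect this. The *bipartite double cover* of $G$ has two vertices $i^+,i^-$ for each node $i$, and two edges $i^+j^-$ and $j^+i^-$ for each edge $ij$. For the β-model, $\kappa$ denotes the edge connectivity of this cover. We assume that it is positive, which means that $G$ is connected and not bipartite.

**Theorem 3.** *With these definitions of $\kappa$ and $q$, the following hold in the β-model.*

*(a) Under Condition A, either null and (4), the conclusions of Theorem 1 hold.*

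*(b) Theorem 2 holds with the same thresholds $\kappa_{\rm all}$ and $\kappa_{\rm bal}$.*

## 4 Discussion

The thresholds are worst-case statements. They describe exactly what connectivity can guarantee, and they do not say that the test fails on every graph below the threshold. For $q=o(n)$, the unfavorable graphs are long chains with the tested items at the two ends, which resembles a comparison of distant leagues through intermediate ones.

The gap between the two thresholds comes from the tested items. Giving them many more games reduces the variance of their contrast but leaves the bias accumulated along the chain. Hence the rest of the design must be better connected.

Our constants depend on $K$ and $B_0$. We do not determine the thresholds when either grows with $n$.

## 5 Appendix

We treat both models together. Constants implied by $\lesssim$ and $\asymp$ depend only on $K$ and $B_0$, unless they come from an explicitly assumed asymptotic relation. Thus $w_*\le w_e\le1/4$ for a constant $w_*>0$. Put
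$$L=n/\kappa\ge1/K.$$

Let $\Theta$ be $\mathbb R^n$ in the β-model, and $\mathbb R^n$ modulo constants in the Bradley–Terry model. The letters $e,f$ always denote edges. For $\theta,\varphi\in\Theta$ write
$$\theta_e=x_e^\top\theta,\qquad \langle\theta,\varphi\rangle=\sum_ew_e\theta_e\varphi_e,\qquad\|\theta\|^2=\langle\theta,\theta\rangle,\qquad|\theta|_\infty=\max_e|\theta_e|.$$
For a linear functional $c$ on $\Theta$, the vector $V^{-1}c$ is defined by $\langle V^{-1}c,\theta\rangle=c^\top\theta$.

Let $T=\{2,\ldots,r\}$ for the homogeneous Bradley–Terry null, and $T=\{1,\ldots,r\}$ otherwise. Then $\Theta_0$ consists of the vectors that are constant on $T$, or zero on $T$ for the specified null in the β-model. Let $P_0$ be the orthogonal projection onto $\Theta_0$ and let $P=I-P_0$. The rank of $P$ is $q$, and $\lambda=\|Pb\|^2$.

Define
$$R_{ef}=(V^{-1}x_e)_f,\qquad R^0_{ef}=(P_0V^{-1}x_e)_f,\qquad H_{ef}=R_{ef}-R^0_{ef},\qquad R_*=\max_eR_e.$$
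After multiplication by $\sqrt{w_ew_f}$, these three arrays are orthogonal projection matrices, the last of rank $q$. Hence they have bounded operator norms, and
$$R_{ef}^2\le R_eR_f,\qquad\sum_fR_{ef}^2\lesssim R_e\lesssim1,\qquad\sum_ew_eH_{ee}=\sum_{e,f}w_ew_fH_{ef}^2=q. \tag{6}$$
The first two bounds also hold with $R^0_{ef}$ on the left.

With $\xi_e=a_e-\mu(\pi_e)$, the linearized estimation errors are
$$U=V^{-1}\sum_e\xi_ex_e,\qquad U^0=P_0U.$$
The variable $\langle U,\varphi\rangle=\sum_e\xi_e\varphi_e$ has variance $\|\varphi\|^2$. By Hoeffding's inequality it is sub-Gaussian with scale $O(\|\varphi\|)$. In particular, for each fixed $d$,
$$\mathbb E|U_e|^d+\mathbb E|U^0_e|^d\lesssim R_e^{d/2},\qquad\mathbb E|U_e-U_e^0|^d\lesssim H_{ee}^{d/2}. \tag{7}$$

Finally, let $\psi(x)=\log(1+e^x)$ and
$$\phi_e(t)=\psi(\pi_e+t)-\psi(\pi_e)-\mu(\pi_e)t-\tfrac12w_et^2,\qquad\Phi(\theta)=\sum_e\phi_e(\theta_e).$$
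Then
$$F(\theta):=\ell(\beta+\theta)-\ell(\beta)=\langle U,\theta\rangle-\tfrac12\|\theta\|^2-\Phi(\theta). \tag{8}$$
Writing $\tilde\phi_e(t)=\phi_e(t)-\mu''(\pi_e)t^3/6$, we have for all real $t$
$$|\phi_e''(t)|\lesssim|t|,\qquad|\phi_e'(t)|\lesssim t^2,\qquad|\tilde\phi_e'(t)|\lesssim|t|^3. \tag{9}$$

### 5.1 Proof outline

Section 5.2 bounds currents and resistances in terms of $\kappa$ and proves Lemma 1. Section 5.3 gives two expansions of $\Lambda$, suited to small and to large $q$. Section 5.4 deduces the Wilks-type theorems. Section 5.5 applies the same expansions to chains of divisions.

We use the following standard facts.

- In a connected network on $N$ vertices with conductances $w_e$, effective resistance $\rho$ is a metric, and Foster's identity $\sum_ew_e\rho(e)=N-1$ holds [Lyons and Peres (2016)].
- A $\kappa$-edge-connected multigraph has $\max\{1,\lfloor\kappa/2\rfloor\}$ edge-disjoint spanning trees [Nash-Williams (1961)].
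- Let $X$ have independent, uniformly bounded coordinates with mean zero and variance one. Let $A$ be symmetric with zero diagonal. If $\|A\|_{\rm op}/\|A\|_{\rm F}\to0$, then $X^\top AX/(\sqrt2\|A\|_{\rm F})$ converges in distribution to $N(0,1)$ [de Jong (1987)].

We also use the Efron–Stein inequality and Dudley's entropy bound [Boucheron, Lugosi and Massart (2013)].

### 5.2 Electrical estimates and proof of Lemma 1

Let $\Gamma$ be $G$ in the Bradley–Terry model and its double cover in the β-model, with conductances $w_e$. It has $N\le2n$ vertices, multiplicities at most $K$, and degrees at least $\kappa$. Let $\mathcal E$ be its Dirichlet form and $\rho$ its effective resistance. Put $\tau=4/(w_*\kappa)$. Call an edge *light* if $\rho(e)\le\tau$, and *heavy* otherwise.

**Lemma 2.** *(a) Let $\zeta$ be the potential of a unit current between two vertices of $\Gamma$, after at most two disjoint vertex sets have been shorted. Then the absolute increments of $\zeta$ over all edges sum to $O(L)$.*

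*(b) The heavy edges satisfy $\sum_{e\text{ heavy}}\rho(e)\lesssim L$.*

*(c) There is a set $\mathcal N$ of vertices such that every vertex is within $\rho$-distance $2\tau$ of $\mathcal N$, and some tree on $\mathcal N$ has total $\rho$-length $O(L/\kappa)$.*

*Proof.* (a) Let the terminals be $i$ and $j$. The potential is constant on each shorted set, and $\mathcal E(\zeta,\theta)=\theta(i)-\theta(j)$ for every function $\theta$ with that property. Take $\theta$ to be the indicator of $\{\zeta>t\}$ or of $\{\zeta\ge t\}$. This shows that the edges leaving either set carry total absolute current at most 1.

Consequently, the edges meeting a level set $\{\zeta=t\}$ carry at most 2. The edges meeting a terminal or a shorted set therefore carry at most 8.

Order the vertices by decreasing potential. Each initial segment lies between $\{\zeta>t\}$ and $\{\zeta\ge t\}$ for some $t$. An edge with nonzero current that leaves the segment also leaves one of these two sets. Hence the current leaving the segment is at most 2.

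Call an edge *long* if the ranks of its ends differ by more than $\kappa/(4K)$, and *short* otherwise. Summing over initial segments shows that the long edges carry total current at most $8KN/\kappa$.

Consider a vertex that is neither a terminal nor shorted. It has at most $\kappa/4$ short edges in each direction of the ordering. Hence it has at least $\kappa/4$ long edges in some direction. In that direction, each long edge has an absolute increment at least as large as that of each short edge. The total current in that direction is therefore at most a constant times the current on its long edges. By conservation, the current in the other direction is the same. Summing over vertices proves (a).

(b) Let $v_i$ be the total conductance at $i$, and $w_{ij}$ the total conductance between $i$ and $j$. In the inequality $\rho(i,j)\ge2\{\theta(i)-\theta(j)\}-\mathcal E(\theta,\theta)$, take $\theta=\mathbf 1_i/v_i-\mathbf 1_j/v_j$. This gives
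$$\rho(i,j)\ge\underline\rho(i,j):=\frac1{v_i}+\frac1{v_j}-\frac{2w_{ij}}{v_iv_j}.$$
Since $v_j\ge w_*\kappa$ and $w_{ij}\le K/4$,
$$\sum_ew_e\underline\rho(e)=N-\sum_{i\ne j}\frac{w_{ij}^2}{v_iv_j}\ge N-O(L).$$
Foster's identity yields $\sum_e\{\rho(e)-\underline\rho(e)\}\lesssim L$. On a heavy edge, $\underline\rho(e)\le\tau/2\le\rho(e)/2$, which proves (b).

(c) By (b) there are $O(n)$ heavy edges. Thus $O(L)$ vertices meet at least $\kappa/2$ of them. Put these vertices in $\mathcal N$.

Every other vertex has at least $\kappa/(2K)$ neighbors through light edges. Add to $\mathcal N$ a maximal family of such vertices with disjoint light neighborhoods. Then $|\mathcal N|\lesssim L$, and maximality puts every vertex within $2\tau$ of $\mathcal N$.

Assign each vertex to a nearest member of $\mathcal N$ and contract the classes. Contraction does not decrease edge connectivity. By tree packing and (b), the contracted graph has a spanning tree whose heavy edges have total resistance $O(L/\kappa)$, measured in $\Gamma$. The tree has $O(L)$ edges, and each such edge $e$ joins classes whose centers are within $\rho(e)+4\tau$. Adding these distances proves (c). ∎

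In the β-model, extend $\theta\in\Theta$ to $\Gamma$ by $\theta(i^\pm)=\pm\theta_i$. An edge of $G$ is light or heavy according to its two lifts, which have equal resistance. In either model, call $c$ *elementary* if $c^\top\theta$ is the difference of the values of $\theta$ at two fixed vertices of $\Gamma$. Each $x_e$ is elementary, and so is $2\cdot\mathbf 1_i$ in the β-model.

**Lemma 3.** *If $c$ is elementary and $\varphi$ is $V^{-1}c$ or $P_0V^{-1}c$, then $\sum_e|\varphi_e|\lesssim L$. Moreover,*
$$\max_{e\text{ light}}R_e\lesssim\frac1\kappa,\qquad\sum_{e\text{ heavy}}R_e\lesssim L,\qquad R_*\lesssim\frac L\kappa,\qquad\sum_eR_e^2\lesssim L, \tag{10}$$
*and*
$$\mathbb E(|U|_\infty+|U^0|_\infty)\lesssim\sqrt{(L+\log n)/\kappa}. \tag{11}$$

*Proof.* In the Bradley–Terry model, $\varphi$ is a potential as in Lemma 2(a), with $T$ shorted in the restricted case.

In the β-model, let $\zeta$ be the potential on $\Gamma$ for the two vertices defining $c$. In the restricted case, short $T^+\cup T^-$ for the specified null, and short $T^+$ and $T^-$ separately for the homogeneous null. Consider the vector with coordinates $\zeta(i^+)-\zeta(i^-)$. It belongs to the appropriate space, $\Theta$ or $\Theta_0$. Its value on $e$ is the sum of the increments of $\zeta$ on the two lifts of $e$. Its inner product with any $\theta$ in that space is therefore $\mathcal E(\zeta,\theta)=c^\top\theta$, so it equals $\varphi$.

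The first assertion now follows from Lemma 2(a). The same representation shows that $c^\top V^{-1}c$ is at most twice the resistance between the vertices defining $c$. Lemma 2(b) and (c) then give the first three bounds in (10). The last follows from the first two, because $\sum_eR_e\lesssim n$ and $R_e\lesssim1$.

As processes on $\Gamma$, both $U$ and $U^0$ have sub-Gaussian increments with scale $O(\sqrt\rho)$. A walk around the tree in Lemma 2(c) shows that $\mathcal N$ is covered by $1+CL/(\kappa t^2)$ balls of $\sqrt\rho$-radius $t$. By Dudley's bound, the expected oscillation on $\mathcal N$ is at most a constant times
$$\int_0^{C\sqrt{L/\kappa}}\sqrt{\log\{1+CL/(\kappa t^2)\}}\,dt\lesssim\sqrt{L/\kappa}.$$
The largest increment from a vertex to its center has expectation $O(\sqrt{\tau\log n})$. This proves (11). ∎

*Proof of Lemma 1, in both models.* By Cauchy–Schwarz, any numbers $z_e$ satisfy
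$$\Big\|V^{-1}\sum_ez_ex_e\Big\|^2\le\sum_ez_e^2/w_e. \tag{12}$$
Hence $\lambda\le\|b\|^2\lesssim\sum_eR_e^2\lesssim L$.

For the other bound, let $\varphi\perp\Theta_0$ with $\|\varphi\|=1$, and put $c=V\varphi$. The vector $c$ is supported on $T$, and
$$\sum_{i\in T}|c_i|\le\sum_{i\in T}\sum_{e\ni i}w_e|\varphi_e|\lesssim\sqrt{qD}.$$
In the β-model, $c$ is a combination of the elementary vectors $2\cdot\mathbf 1_i$. In the Bradley–Terry model its coordinates sum to zero, so $c=\sum_ic_i(\mathbf 1_i-\mathbf 1_r)$. Lemma 3 gives $\sum_e|\varphi_e|\lesssim L\sqrt{qD}$. Separating light and heavy edges,
$$|\langle b,\varphi\rangle|\lesssim\sum_eR_e|\varphi_e|\lesssim\frac{L\sqrt{qD}}\kappa+\sqrt{R_*L}\lesssim\frac{L\sqrt{qD}}\kappa,$$
where the last step uses (10) and $D\ge\kappa$. The supremum of the left side over $\varphi$ is $\sqrt\lambda$. ∎

### 5.3 Expansions of the likelihood ratio statistic

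**Lemma 4.** *For $d\in\{2,3,4\}$ and deterministic $z_e$,*
$$\operatorname{Var}\Big(\sum_ez_eU_e^d\Big)\lesssim\sum_ez_e^2R_e^{d-1}, \tag{13}$$
*and the same bound holds for $U^0$. Furthermore, $\Phi(U)$ and $\Phi(U^0)$ are $O_p(L)$, and*
$$\Phi(U)-\Phi(U^0)=O_p(\sqrt L+\sqrt{qR_*L}). \tag{14}$$

*Proof.* Flipping $a_f$ changes every $U_e$ by $\pm R_{ef}$, with a common sign. The sum in (13) changes by at most a constant times
$$\Big|\sum_ez_eU_e^{d-1}R_{ef}\Big|+\sum_e|z_e|(|U_e|+\sqrt{R_e})^{d-2}R_{ef}^2.$$
Square this and sum over $f$. Use the operator norm bound for the first term, and Cauchy–Schwarz with (6) for the second. The result is at most a constant times
$$\sum_ez_e^2\big\{U_e^{2d-2}+(|U_e|+\sqrt{R_e})^{2d-4}R_e\big\}.$$
Efron–Stein and (7) give (13). The argument for $U^0$ is identical.

The cubic part of $\Phi(U)$ has variance $O(L)$ by (13). Since $\mathbb EU_e^3=\sum_f\mu''(\pi_f)R_{ef}^3$, its mean is bounded by a constant times
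$$\sum_{e,f}|R_{ef}|^3\le\sum_{e,f}\tfrac12(R_e+R_f)R_{ef}^2\lesssim L.$$
Also $\mathbb E\sum_e|\tilde\phi_e(U_e)|\lesssim L$. Thus $\Phi(U)=O_p(L)$, and likewise $\Phi(U^0)=O_p(L)$.

By (6) and (10),
$$\sum_{e,f}\{R_{ef}^4+(R^0_{ef})^4\}\lesssim R_*L. \tag{15}$$
The means of the two cubic parts therefore differ by at most a constant times
$$\sum_{e,f}|H_{ef}|\{R_{ef}^2+(R_{ef}^0)^2\}\lesssim\sqrt{qR_*L}.$$
Finally, (7) and (9) give
$$\mathbb E\sum_e|\tilde\phi_e(U_e)-\tilde\phi_e(U_e^0)|\lesssim\sum_eH_{ee}^{1/2}R_e^{3/2}\lesssim\sqrt{qR_*L}.$$
This proves (14). ∎

Let $\hat\theta$ and $\hat\theta^0$ maximize $F$ on $\Theta$ and $\Theta_0$, when these maximizers exist. Put $\eta=\hat\theta-U$ and $\eta^0=\hat\theta^0-U^0$.

**Lemma 5.** *There are constants $c_0,c_1,C>0$ such that, if $|U|_\infty\le c_0$, then for every $\theta\in\Theta$,*
$$F(U+\theta)-F(U)\le C\sum_e\phi_e'(U_e)^2-c_1\sum_e\min\{\theta_e^2,|\theta_e|\}. \tag{16}$$
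*In that case $\hat\theta$ exists and $0\le F(\hat\theta)-F(U)\le C\sum_e\phi_e'(U_e)^2$. The same statements hold with $U^0$, $\Theta_0$ and $\hat\theta^0$.*

*Proof.* Put $\omega(t)=\min\{t^2,|t|\}$. By convexity and local strong convexity, there is $c_1>0$ such that
$$\psi(s+t)-\psi(s)-\mu(s)t\ge2c_1\omega(t)\qquad(|s|\le B_0+1,\ t\in\mathbb R).$$
By (8), the derivative of $F$ at $U$ in direction $\theta$ is $-\sum_e\phi_e'(U_e)\theta_e$. Hence, when $|U|_\infty\le1$,
$$F(U+\theta)-F(U)\le\sum_e\{|\phi_e'(U_e)\theta_e|-2c_1\omega(\theta_e)\}.$$
Choose $c_0\le1$ so that $|U|_\infty\le c_0$ forces $|\phi_e'(U_e)|\le c_1$. For $|z|\le c_1$ we have $|zt|\le c_1\omega(t)+z^2/(4c_1)$, which gives (16). Its right side tends to $-\infty$ as $\|\theta\|\to\infty$, so the maximum is attained.

The derivative at $U^0$ along $\Theta_0$ has the same form, so the restricted case follows in the same way. ∎

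When both maximizers exist, (8) gives the exact decomposition
$$\Lambda=\|PU\|^2-2\{\Phi(U)-\Phi(U^0)\}+2\{F(\hat\theta)-F(U)\}-2\{F(\hat\theta^0)-F(U^0)\}. \tag{17}$$

**Lemma 6.** *Suppose that $R_*L\to0$ and $|U|_\infty+|U^0|_\infty=O_p(\epsilon)$, where $\epsilon\to0$ and*
$$\epsilon\gtrsim\min\{\sqrt{R_*L},\ \sqrt{R_*}+L\log n/\kappa\}.$$
*Then*
$$\sqrt\Lambda=\|P(U+b)\|+O_p(\epsilon\sqrt{q+L}) \tag{18}$$
*and*
$$\Lambda=\|PU\|^2+\lambda+O_p(\sqrt L+\epsilon L+\sqrt{qR_*L}). \tag{19}$$

*Proof.* We work on the event that Lemma 5 applies to both fits. Its probability tends to one.

**Step 1.** We bound $\eta$ and $\eta^0$. Let $\theta=\eta/\max\{1,|\eta|_\infty\}$. Concavity gives $F(U+\theta)\ge F(U)$, so (16) implies
$$\|\theta\|^2\lesssim\sum_eU_e^4=O_p(L).$$
Since $|\theta|_\infty\le\sqrt{R_*}\|\theta\|=o_p(1)$, we have $\theta=\eta$ with probability tending to one. Thus
$$\|\eta\|=O_p(\sqrt L),\qquad|\eta|_\infty=O_p(\sqrt{R_*L}).$$

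The likelihood equations are
$$\eta=-V^{-1}\sum_f\phi_f'(\hat\theta_f)x_f,\qquad\eta^0=-P_0V^{-1}\sum_f\phi_f'(\hat\theta^0_f)x_f. \tag{20}$$
Hence $|\eta_e|\lesssim\sum_f|R_{ef}|(U_f^2+\eta_f^2)$. For the terms $U_f^2$ with $f$ light, use the bound $\sum_f|R_{ef}|\lesssim L$ from Lemma 3. For the other terms use Cauchy–Schwarz and (6). This gives
$$|\eta|_\infty\lesssim L\max_{f\text{ light}}U_f^2+\sqrt{R_*}\Big(\sum_{f\text{ heavy}}U_f^4\Big)^{1/2}+\sqrt{R_*}\,\|\eta\|\,|\eta|_\infty.$$
The maximum is $O_p(\log n/\kappa)$ by a union bound. The heavy sum is $O_p(R_*L)=o_p(1)$. The last term is $o_p(1)|\eta|_\infty$ and can be moved to the left. Therefore $|\eta|_\infty=O_p(\sqrt{R_*}+L\log n/\kappa)$.

The two bounds together give $|\eta|_\infty=O_p(\epsilon)$. The same argument, with $R^0_{ef}$, applies to $\eta^0$.

**Step 2.** We identify the bias. Let
$$Q(\theta)=-\tfrac12V^{-1}\sum_e\mu''(\pi_e)\theta_e^2x_e,$$
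so that $\mathbb EQ(U)=b$. By (9),
$$|\phi_e'(\hat\theta_e)-\tfrac12\mu''(\pi_e)U_e^2|\lesssim(|U_e|+|\eta_e|)|\eta_e|+|U_e|^3.$$
The analogous bound holds for the restricted fit. With (12), (20) and Step 1, this yields
$$\|\eta-Q(U)\|+\|\eta^0-P_0Q(U^0)\|=O_p(\epsilon\sqrt L).$$

For each unit vector $\varphi$, (13) gives $\operatorname{Var}\langle Q(U),\varphi\rangle\lesssim R_*$. Summing over an orthonormal basis of $\Theta_0^\perp$ gives $\mathbb E\|PQ(U)-Pb\|^2\lesssim qR_*$. Also, by (7) and (12),
$$\mathbb E\|Q(U)-Q(U^0)\|^2\lesssim\sum_eH_{ee}R_e\lesssim qR_*.$$
Consequently, with $\delta=\epsilon\sqrt L+\sqrt{qR_*}$,
$$\|P\eta-Pb\|+\|P_0\eta-\eta^0\|=O_p(\delta). \tag{21}$$

**Step 3.** We combine these estimates. Taylor expansion at $\hat\theta$ gives
$$\Lambda=\{1+O_p(\epsilon)\}\|\hat\theta-\hat\theta^0\|^2.$$
By (21), $\hat\theta-\hat\theta^0$ is within $O_p(\delta)$ of $P(U+b)$, whose norm is $O_p(\sqrt{q+L})$. Since $\sqrt{R_*}\lesssim\epsilon$, this proves (18).

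Taylor expansion at the two maximizers shows that the last two terms of (17) add up to $\|\eta\|^2-\|\eta^0\|^2+O_p(\epsilon L)$. The vectors $\eta$, $\eta^0$ and $b$ have norms $O_p(\sqrt L)$. Hence (21) gives
$$\|\eta\|^2-\|\eta^0\|^2=\|P\eta\|^2+\|P_0\eta\|^2-\|\eta^0\|^2=\lambda+O_p(\delta\sqrt L).$$
Together with (14), this proves (19). ∎

**Lemma 7.** *Suppose that $R_*\to0$. If $q$ is fixed, the coordinates of $PU$ in any deterministic orthonormal basis of $\Theta_0^\perp$ converge in distribution to $N(0,I_q)$. If $q\to\infty$, then $(\|PU\|^2-q)/\sqrt{2q}$ converges in distribution to $N(0,1)$.*

*Proof.* The coordinate vector has identity covariance. It is a sum of independent centered vectors of length at most $\sqrt{R_*}$. Lindeberg's theorem gives the first claim.

For the second, write $\|PU\|^2=X^\top\Pi X$, where $X_e=\xi_e/\sqrt{w_e}$ and $\Pi_{ef}=\sqrt{w_ew_f}H_{ef}$. The diagonal part has mean $q$ and variance $O(\sum_e\Pi_{ee}^2)=O(qR_*)=o(q)$. The off-diagonal matrix has operator norm at most 1 and squared Frobenius norm $q-o(q)$. De Jong's theorem applies. ∎

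Since $\langle U,Pb\rangle$ is centered with variance $\lambda$, we also have
$$\|P(U+b)\|^2=\|PU\|^2+\lambda+O_p(\sqrt\lambda). \tag{22}$$

### 5.4 Proofs of Theorems 1 and 3(a)

It suffices to argue along subsequences on which $q$ is constant or tends to infinity, and on which one of the following two cases holds.

**Case 1: $L=o(\sqrt q)$.** Then $\kappa/\sqrt n\to\infty$. By Lemma 3, $R_*\to0$ and $|U|_\infty+|U^0|_\infty=o_p(1)$. Lemma 5 gives existence of both MLEs. Equation (17) and Lemmas 4 and 5 give
$$\Lambda=\|PU\|^2+O_p(L)=\|PU\|^2+o_p(\sqrt q).$$

**Case 2: $\sqrt q=O(L)$.** Now (4) forces $\sqrt qDL^2/\kappa^2\to0$. Since $D\ge\kappa$,
$$\sqrt qL^2/\kappa\to0.$$
In particular, $\kappa/n^{2/3}\to\infty$ and $R_*L\to0$.

Take $\epsilon=\sqrt{(L+\log n)/\kappa}$. We have $\sqrt{R_*}\lesssim\epsilon$, and $L\log n/\kappa=o(\epsilon)$ because $L/\kappa=o(n^{-1/3})$. By (11), Lemmas 5 and 6 apply. Moreover, $q+L=O(\sqrt qL)$, so
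$$\epsilon^2(q+L)=O\Big(\frac{\sqrt qL^2}\kappa+\frac{\sqrt qL\log n}\kappa\Big).$$
The second term is at most the first when $L\ge\log n$. Otherwise it is $O((\log n)^3/\kappa)$. Hence the error in (18) is $o_p(1)$.

Lemma 1 gives $\lambda=o(\sqrt q)$. Squaring (18) and using (22), we again obtain $\Lambda=\|PU\|^2+o_p(\sqrt q)$.

In both cases, Lemma 7 shows that $(\Lambda-q)/\sqrt{2q}$ and $(\chi_q^2-q)/\sqrt{2q}$ have the same limit law. That law is continuous, so the distribution functions converge uniformly. ∎

### 5.5 Proofs of Theorems 2 and 3(b)

Pass to a subsequence on which $q$ is constant or tends to infinity, and on which one of the following holds:
$$\text{(I) }q\le\sqrt n;\qquad\text{(II) }q>\sqrt n\text{ and }q/n\to0;\qquad\text{(III) }q/n\to\gamma>0.$$
Fix $M>0$ and put $m=\lceil M\kappa^*\rceil$. Since $\sqrt n\le\kappa^*\le n^{4/5}$, both $m$ and $n/m$ tend to infinity.

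We construct admissible designs with $\kappa\ge m$ and bound their limiting rejection probability from below. The bound will exceed $\alpha$ for every $M$ and tend to one as $M\to0$. Part (a) follows by taking $M$ large enough that $k\le m$. In part (b), $k\le m$ eventually for every $M$, so we may let $M\to0$.

**Step 1. The design.** Let $s=\lfloor n/(10m)\rfloor$. Take $3s$ consecutive middle layers of size $m$. Divide the remaining nodes as evenly as possible into a left wing and a right wing.

- For the *balanced chain*, split each wing into layers with sizes in $[m,2m]$.
- For the *unbalanced chain*, split each wing into two layers of nearly equal size.

Number all layers $A_1,\ldots,A_J$ from left to right, with sizes $n_l$. Then $J\le n/m$. Join every node of $A_l$ to every node of $A_{l+1}$. In the β-model, also join all pairs inside $A_1$.

In either model, $\Gamma$ is a chain of layers. Two vertices in the same layer have at least $m$ common neighbors, so a cut that splits a layer has at least $m$ edges. Any other cut separates two adjacent layers and has at least $m(m-1)$ edges. Some middle vertex has degree $2m$. Thus
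$$m\le\kappa\le2m,\qquad L\asymp n/m.$$
The balanced chain has $D\le4m\le4\kappa$, and the unbalanced chain has $D\asymp n$.

In the Bradley–Terry model, give the wings merit zero and the middle layers merits $0,h,2h,0,h,2h,\ldots$, where $0\le h\le B/2$.

In the β-model, multiply these values by $(-1)^l$ on $A_l$. Then change the sign of all coordinates in odd layers, and replace $(x_e,a_e)$ by $(-x_e,1-a_e)$ where needed. This leaves the likelihood unchanged. It turns the β-model into the Bradley–Terry chain with extra edges inside $A_1$, which have $x_e=\mathbf 1_i+\mathbf 1_j$ and $\pi_e=0$. We use these coordinates below.

**Step 2. Resistances.** Let $\omega_l$ be the common value of $w_e$ between $A_l$ and $A_{l+1}$. On vectors supported in $A_l$ with sum zero, $V$ is multiplication by
$$v_l=\omega_{l-1}n_{l-1}+\omega_ln_{l+1},$$
with absent terms omitted. In the β-model, $(n_1-2)/4$ is added to $v_1$.

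The space of vectors that take a constant value $\theta_{(l)}$ on each layer is also invariant under $V$. On that space,
$$\|\theta\|^2=\sum_{l<J}\omega_ln_ln_{l+1}(\theta_{(l+1)}-\theta_{(l)})^2, \tag{23}$$
with the extra term $\binom{n_1}2\theta_{(1)}^2$ in the β-model. The increments, together with $\theta_{(1)}$ in the β-model, are free coordinates on this space.

Decomposing $x_e$ along these invariant spaces gives, for an edge between $A_l$ and $A_{l+1}$,
$$R_e=\frac{1-1/n_l}{v_l}+\frac{1-1/n_{l+1}}{v_{l+1}}+\frac1{\omega_ln_ln_{l+1}}=\frac1{v_l}+\frac1{v_{l+1}}+O(m^{-2}). \tag{24}$$
For an edge inside $A_1$, it gives $R_e\le2/v_1+4/\binom{n_1}2$. Hence, using a union bound,
$$R_*\lesssim1/m,\qquad|U|_\infty+|U^0|_\infty=O_p(\sqrt{\log n/m}). \tag{25}$$
By Lemma 5, both MLEs exist with probability tending to one.

**Step 3. The bias in cases (I) and (II).** Take $h=B/2$. Use the balanced chain for $S_{\rm bal}$ and the unbalanced chain for $S_{\rm all}$.

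The even-numbered layers of each wing contain order $n$ nodes, and $r=o(n)$. We can therefore place nodes $1,\ldots,r$ in these layers. Split $T$ as evenly as possible between the wings, with the larger part on the right. Both nulls hold, and the sign change in Step 1 does not affect them.

The edge function $\frac12\tanh(\pi_e/2)R_e$ is constant between each two adjacent layers, when those edges are oriented alike, and is zero inside $A_1$. It therefore equals $\theta_e$ for a vector $\theta$ that is constant on layers. By (5), this vector is $b$, so
$$b_e=\tfrac12\tanh(\pi_e/2)R_e.$$
In particular, $b$ is constant on each wing. In the β-model it vanishes on the left wing.

Away from the wings, layers of merit $h$ have $v_l=2m\mu'(h)$. Layers of merit $0$ or $2h$ have $v_l=m\{\mu'(h)+\mu'(2h)\}$. Put $t=\tanh(h/2)$. By (24), the increase of $b$ over one such period is $g/m+O(m^{-2})$, where
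$$g=\frac t{2\mu'(h)}+\frac{t-\tanh h}{\mu'(h)+\mu'(2h)}.$$
Substituting $\tanh h=2t/(1+t^2)$ and $\mu'(x)=\{1-\tanh^2(x/2)\}/4$ gives
$$g=\frac{2t}{1-t^2}-\frac{4t(1+t^2)}{2+t^2+t^4}=\frac{2t^3(1+3t^2)}{(1-t^2)(2+t^2+t^4)}>0.$$

Let $c^\top\theta$ be the average of $\theta$ over the right part of $T$ minus its average over the left part. If $|T|=1$, which occurs only for the specified null in the β-model, omit the second average. Then $c$ annihilates $\Theta_0$, and
$$c^\top b=\frac{sg}m+O\Big(\frac1m+\frac s{m^2}\Big)=\{1+o(1)\}\frac{gn}{10m^2}.$$

To bound $c^\top V^{-1}c$, use the decomposition of Step 2. We have $\sum_ic_i^2\lesssim1/q$, and $v_l\asymp D$ on the wings. The part of $c$ with zero sum in every layer therefore contributes $O(1/(qD))$. On vectors that are constant on layers, $c$ has coefficients in $[-1,1]$ in the free coordinates of (23). This part contributes $O(J/m^2)$. Thus
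$$c^\top V^{-1}c\lesssim\frac1{qD}+\frac n{m^3}.$$

Since $c^\top b=c^\top Pb$, Cauchy–Schwarz gives, for large $n$,
$$\lambda\ge\frac{(c^\top b)^2}{c^\top V^{-1}c}\ge c_B\min\Big\{\frac{qDn^2}{m^4},\frac nm\Big\}\ge c_B'\min\{M^{-4},M^{-1}\}\sqrt q. \tag{26}$$
The positive constants $c_B$ and $c_B'$ depend only on $B$. For fixed $M$, Lemma 1 also gives $\lambda=O(\sqrt q)$. Along a further subsequence, $\lambda/\sqrt q\to\nu$, where $\nu\ge c_B'\min\{M^{-4},M^{-1}\}$.

**Step 4. The limit in cases (I) and (II).** Implied constants may now depend on $M$.

In case (I), $m\gtrsim n^{2/3}$. By (25), Lemma 6 applies with $\epsilon=\log n/\sqrt m$. Since $q+L=O(\sqrt n)$, equation (18) gives
$$\sqrt\Lambda=\|P(U+b)\|+o_p(1).$$

In case (II), $\kappa^*=n/\sqrt q$. Hence $L\asymp\sqrt q\to\infty$ and $R_*L=O(q/n)\to0$. Apply Lemma 6 with $\epsilon=\sqrt{(L+\log n)/m}\to0$. As $\sqrt{qR_*L}=O(L\sqrt{q/n})$, equation (19) gives
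$$\Lambda=\|PU\|^2+\lambda+o_p(\sqrt q).$$

Now use Lemma 7 and (22). If $q$ is constant, $\Lambda$ converges in distribution to a noncentral chi-square variable with $q$ degrees of freedom and noncentrality $\nu\sqrt q$. If $q\to\infty$, then $(\Lambda-q)/\sqrt{2q}$ converges to $N(\nu/\sqrt2,1)$. In either case the limiting rejection probability exceeds $\alpha$. By (26), it tends to one as $M\to0$.

**Step 5. Case (III).** Here $\kappa^*=n/\sqrt q$ for both classes. Use the balanced chain with $h=0$ and any placement of the tested nodes. Then $w_e=1/4$ and
$$\phi_e(t)=\log\cosh(t/2)-t^2/8=-t^4/192+O(t^6),\qquad\phi_e'(t)=O(|t|^3).$$
Also $\sum_eR_e^3\lesssim R_*L=O(1)$. Equation (17), Lemma 5 and (7) give
$$\Lambda=\|PU\|^2+\frac1{96}\sum_e\{U_e^4-(U_e^0)^4\}+O_p(1).$$

The sum has variance $O(1)$ by (13). Moreover, $\mathbb EU_e^4=3R_e^2+O(\sum_fR_{ef}^4)$, with the corresponding formula for $U^0$. By (15),
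$$\Lambda=\|PU\|^2+\frac1{32}\sum_e\{R_e^2-(R^0_{ee})^2\}+O_p(1).$$
If $i$ is an end of $e$, then $R_e\ge1/\|\mathbf 1_i\|^2\ge4/D\ge1/m$. By (6), $\sum_eH_{ee}=4q$. The deterministic shift is therefore at least
$$\frac1{32}\sum_eR_eH_{ee}\ge\frac q{8m}=\{1+o(1)\}\frac\gamma{8M}\sqrt q.$$
By Lemma 7, the lower limit of the rejection probability exceeds $\alpha$, and it tends to one as $M\to0$.

This proves (a) and (b). The argument applies along any subsequence, so the final equivalence in Theorem 2 follows from (a) and the Wilks-type theorems of Section 5.4. ∎
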